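\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ll}{L^{*}_{\mathrm{lin}}}
\newcommand{\lev}{\operatorname{lev}}

\title{Multi-access Distributed Computing over Dense Topologies: The Asymptotically Optimal Linear Load and an Unbounded Nonlinear Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Multi-access Distributed Computing (MADC), each of $K$ reducer nodes reads from a few of $\Lambda$ mapper nodes. Sasi, G\"unl\"u and Rajan showed that coded shuffling can survive the removal of reducer nodes from the Combinatorial Topology (CT) and its generalization. We study the best load of the topologies that remain. The map phase is the standard one, with one batch of files for every $r$ mapper nodes, and every mapper node serves some reducer node. We let $\Lambda\to\infty$ with $r/\Lambda$ tending to a constant in $(0,1)$, and with bounded access degrees and multiplicities. Give a reducer node of degree $j$ the weight $\theta^j$, where $\theta=(\Lambda-r)/r$, and let $\omega$ be the largest total weight of a set of reducer nodes with nested access sets. We prove that the optimal load of linear schemes is $(1+o(1))\,\omega/K$ whenever the topology is dense, that is, whenever enough nested families have weight close to $\omega$. In particular, every choice of $\Lambda^{\alpha-o(1)}$ reducer nodes from the CT of degree $\alpha$ has optimal linear load $(1+o(1))\,\theta^{\alpha}/K$. For degrees at most two the formula holds for all schemes, although it can be almost twice the acyclic index coding bound. For larger degrees, linearity cannot be dropped in general. When the limit of $r/\Lambda$ is below $2/3$, we construct dense topologies with mixed degrees on which nonlinear shuffling beats every linear scheme. Degree six suffices for a strict gain, and the gain is unbounded as the degree grows.
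\end{abstract}
\begin{IEEEkeywords}
Distributed computing, multi-access topology, index coding, nonlinear codes.
\end{IEEEkeywords}

\section{Introduction}
Map-Reduce \cite{DG} runs a large computation in three phases. Servers turn input files into intermediate values (IVs), exchange these IVs, and combine them into outputs. The exchange, called the shuffle, often dominates the running time. Li \emph{et al.} \cite{LMA} showed that mapping every file $r$ times allows coded multicasts that shorten the shuffle by a factor $r$. Their map phase, which comes from coded caching \cite{MAN}, has one batch of files for every set of $r$ servers.

Brunero and Elia \cite{BE} separated the $\Lambda$ mapper nodes from the $K$ reducer nodes and let each reducer node read from several mapper nodes. This is the Multi-access Distributed Computing (MADC) model. They analyzed the Combinatorial Topology (CT) of \cite{MKR}, which has one reducer node for every $\alpha$ mapper nodes, and found its load within a factor $1.5$. A real system will seldom contain all $\binom{\Lambda}{\alpha}$ reducer nodes. Sasi, G\"unl\"u and Rajan \cite{SGR} therefore described topologies by Map-Reduce Graphs (MRGs) and schemes by Map-Reduce Arrays (MRAs). They treated the Generalized Combinatorial-MRG (GC-MRG), in which several access degrees coexist, and observed that deleting columns of an MRA can give a scheme for a system with absent reducer nodes. Every topology arises from a GC-MRG by such deletions. Their observation thus raises the question of how the optimal load depends on an arbitrary topology under the standard map phase.

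Two general converse bounds have been used for this question: the counting bound of \cite{LMA}, applied in \cite{SGR}, and the acyclic bound of index coding \cite{BBJK}. In the corresponding caching problem, the acyclic bound is tight for the complete generalized combinatorial topology \cite{BEc}. Yang \emph{et al.} \cite{Yang} treat arbitrary topologies by graph coloring and report loads close to the acyclic bound in small systems. Wan \emph{et al.} \cite{WWCC} find the optimal delivery for the cyclic topology under a different placement. We know of no earlier asymptotically exact result that covers all dense subfamilies of the CT, even for $\alpha=2$.

All our results concern the standard map phase and topologies in which every mapper node serves some reducer node. Put $\theta=(\Lambda-r)/r$. The contributions are the following.
\begin{itemize}
\item We attach a number $\omega$ to every topology. It is the weight of the heaviest chain of access sets, where a reducer node of degree $j$ weighs $\theta^j$. For degrees at most $\alpha$ and $\alpha<r\le\Lambda-\alpha$, we give a linear scheme whose load $L$ satisfies $KL\le(1-\alpha/r)^{-\alpha-1}\omega$.
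\item We prove an asymptotically matching converse for linear schemes on all dense topologies, when degrees and multiplicities are bounded and $r/\Lambda$ has a limit in $(0,1)$. In particular, removing reducer nodes from the CT leaves the optimal linear traffic $KL$ asymptotically unchanged as long as $\Lambda^{\alpha-o(1)}$ of them remain, whichever they are.
\item For degrees at most two, we prove the same converse for all schemes.
\item We show that this cannot extend to all degrees. When the limit of $r/\Lambda$ is below $2/3$, nonlinear schemes beat all linear schemes on suitable dense topologies, by a factor that is unbounded as the degree grows. Arbitrarily large gains also occur on sparse subfamilies of the CT, for large $\alpha$ and small $r/\Lambda$.
\end{itemize}

The linear converse adapts the entrywise product argument for the minrank of a graph and its complement \cite{Peeters,LS}. For schemes based on clique covers, its core inequality follows from Alon's multipartite set-pair theorem \cite{Alon}. Linear codes are known to be insufficient for specially designed network and index coding instances \cite{DFZ,CG,BKL}. Chan and Grant \cite{CG} derive this from a violation of Ingleton's inequality \cite{Ingleton}, Sun and Jafar \cite{SJ} use that inequality to bound linear index codes, and Blasiak, Kleinberg and Lubetzky \cite{BKL} amplify gaps by lexicographic products. We use these ideas. The added difficulty here is that the standard map phase dictates the side information, and each reducer node needs IVs from every batch that it lacks.

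{\it Organization of this paper:} Section \ref{sec:model} describes the model and the known bounds. Section \ref{sec:flags} introduces flags and towers. Section \ref{sec:dense} determines the load of dense topologies, and Section \ref{sec:nonlin} treats nonlinear schemes. The proofs are in the appendices.

{\it Notation:} We write $[n]=\{1,\dots,n\}$, $[0,n)=\{0,\dots,n-1\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Bitwise addition is $\oplus$, the Kronecker product is $\otimes$, and logarithms are to base two.

\section{Problem Definition}\label{sec:model}
Reducer node $k\in[K]$ is connected to a nonempty \emph{access set} $U_k\subseteq[\Lambda]$ of mapper nodes, and its \emph{degree} is $|U_k|$. The topology is given by the \emph{multiplicities} $\kappa(U)=|\{k:U_k=U\}|$. Throughout, all degrees are at most $\alpha$, where $2\le\alpha\le\Lambda$, and every mapper node belongs to some access set. In the CT, $\kappa(U)=1$ if $|U|=\alpha$ and $\kappa(U)=0$ otherwise. In a GC-MRG, $\kappa(U)$ depends only on $|U|$.

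There are $N$ files and $Q$ output functions, and each pair of a file and a function has an IV of $t$ bits. Each reducer node is responsible for its own $\eta_2=Q/K$ functions.
\begin{enumerate}
\item {\bf Map Phase:} The computation load is an integer $r$ with $0<r<\Lambda$. The files form $F=\binom{\Lambda}{r}$ batches $B_T$ of $\eta_1=N/F$ files, indexed by the $r$-subsets $T$ of $[\Lambda]$. The mapper nodes in $T$ compute all IVs of $B_T$. Those IVs of $B_T$ that belong to the functions of reducer node $k$ form a \emph{symbol} $W_{k,T}$ of length $\tau=\eta_1\eta_2t$.
\item {\bf Shuffle Phase:} Reducer node $k$ knows every $W_{k',T}$ with $T\cap U_k\neq\emptyset$. It broadcasts a function of these symbols, of length $l_k$, to all reducer nodes.
\item {\bf Reduce Phase:} Reducer node $k$ must recover every $W_{k,T}$, for all values of the symbols.
\end{enumerate}

\begin{defn}[Communication Load]
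The load of a scheme is
\begin{equation}
L=\frac{\sum_k l_k}{QNt}=\frac{\sum_k l_k}{KF\tau}.
\end{equation}
Its infimum over all schemes and all $t$ is $L^*$. A scheme is \emph{linear} if the symbols are vectors over a finite field and the broadcasts are linear functions of them. Lengths are then counted in field elements. The infimum of $L$ over linear schemes, over all fields and vector lengths, is $\Ll$.
\end{defn}

We state results for the \emph{traffic} $KL$, which measures the shuffle in units of the total input of one reducer node. We write
\begin{equation}
\mu=\frac r\Lambda,\qquad \theta=\frac{1-\mu}{\mu}.
\end{equation}
Each mapper node stores a fraction $\mu$ of the files.

\subsection{Truncated Map-Reduce Arrays \cite{SGR}}
The MRA of the CT has a row for each $T$ and a column for each $U$. The entry is a star if $T\cap U\ne\emptyset$, and otherwise it is an integer that names the set $T\cup U$. Symbols with the same integer are coded together. For a GC-MRG, such arrays are placed side by side with disjoint sets of integers. If reducer nodes are absent, their columns are deleted. This gives a scheme provided that every remaining integer occurs at least twice. If $S$ integers remain, its traffic is at least $S/F$.

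\subsection{Known Lower Bounds}
If $j_T$ reducer nodes have access to $B_T$, the counting bound \cite{LMA,SGR} is
\begin{equation}\label{eq:count}
KL^*\ge\frac1F\sum_T\frac{K-j_T}{j_T}.
\end{equation}
For any numbering of the reducer nodes, the acyclic bound \cite{BBJK,BE,Yang} is
\begin{equation}\label{eq:acyclic}
KL^*\ge\frac1F\sum_{k\in[K]}\bigl|\{T:T\cap(U_1\cup\dots\cup U_k)=\emptyset\}\bigr|.
\end{equation}
We use these two bounds only for comparison.

\section{Flags and Towers}\label{sec:flags}
This section defines the quantity that governs the upper bound and the substructure that gives the lower bound.

\begin{defn}[Flag]
A \emph{flag} is a sequence $(a_1,\dots,a_\alpha)$ of distinct mapper nodes. Its \emph{profile} is $(\kappa_1,\dots,\kappa_\alpha)$, where $\kappa_j=\kappa(\{a_1,\dots,a_j\})$. Its \emph{weight} is $\sum_{j}\kappa_j\theta^j$. We denote the largest weight of a flag by $\omega$.
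\end{defn}

Every chain of access sets extends to a flag. Hence $\omega$ is also the largest value of $\sum_k\theta^{|U_k|}$ over sets of reducer nodes whose access sets are pairwise nested.

\begin{defn}[Tower]
A \emph{tower} of width $m$ and profile $(K_1,\dots,K_\alpha)$ consists of disjoint sets $A_1,\dots,A_\alpha$ of $m$ mapper nodes each, together with $K_j$ reducer nodes with access set $\{a_1,\dots,a_j\}$ for every $j\in[\alpha]$ and every $(a_1,\dots,a_j)\in A_1\times\dots\times A_j$.
\end{defn}

\begin{example}\label{ex:three}
Split $\Lambda=3m$ mapper nodes into groups $V_1,V_2,V_3$ of size $m$. Attach one reducer node to each single node of $V_1$ and one to each pair in $V_2\times V_3$. No access set contains another, so $\omega=\max(\theta,\theta^2)$. If we also attach a reducer node to each single node of $V_2$, then $(V_2,V_3)$ carries a tower of profile $(1,1)$, and $\omega=\theta+\theta^2$.
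\end{example}

\section{Communication Load of Dense Topologies}\label{sec:dense}
We first give an upper bound and a lower bound for finite systems, and then show that they meet. Theorems \ref{thm:up}, \ref{thm:low} and \ref{thm:main} are proved in Appendices \ref{app:up}, \ref{app:low} and \ref{app:main}, respectively.

\begin{thm}\label{thm:up}
If $\alpha<r\le\Lambda-\alpha$, then every topology has a linear scheme over a field of characteristic two with
\begin{equation}
KL\le\Bigl(\frac{r}{r-\alpha}\Bigr)^{\alpha+1}\omega .
\end{equation}
\end{thm}

This scheme differs from a truncated MRA in two ways. It codes together reducer nodes of different degrees whenever their access sets are not nested. It also places no condition on how many reducer nodes share a transmission.

\begin{thm}\label{thm:low}
Suppose that the topology contains a tower of width $m$ and profile $(K_1,\dots,K_\alpha)$, and put $v=m\mu(1-\mu)$. Then
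\begin{equation}
K\Ll\ge\bigl(1-4\alpha v^{-1/3}\bigr)\sum_{j\in[\alpha]}K_j\theta^j .
\end{equation}
If $\alpha=2$, the same bound holds for $KL^*$.
\end{thm}

\begin{defn}[Dense Topologies]\label{def:dense}
Consider a sequence of systems in which $\Lambda\to\infty$, $\alpha$ is fixed, the multiplicities are bounded, and $\mu\to\mu_0\in(0,1)$. The sequence is \emph{dense} if $\Lambda^{\alpha-o(1)}$ flags have weight $(1-o(1))\,\omega$.
\end{defn}

There are about $\Lambda^\alpha$ flags in all, so the heavy flags may form a vanishing fraction of them. No symmetry or randomness is assumed.

\begin{thm}\label{thm:main}
Every dense sequence satisfies
\begin{equation}\label{eq:main}
\Ll=(1+o(1))\,\frac{\omega}{K}.
\end{equation}
If $\alpha=2$, then also $L^*=(1+o(1))\,\omega/K$.
\end{thm}

\begin{cor}[Absent Reducer Nodes]\label{cor:ct}
Fix $\alpha$ and let $\mu\to\mu_0\in(0,1)$. Keep any $K=\Lambda^{\alpha-o(1)}$ reducer nodes of the CT whose access sets cover the mapper nodes. Then
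\begin{equation}
\Ll=\frac{1+o(1)}{K}\Bigl(\frac{\Lambda-r}{r}\Bigr)^{\alpha}.
\end{equation}
If $\alpha=2$, the same holds for $L^*$.
\end{cor}

The next corollary also covers sparse topologies and small computation loads. In the \emph{$m$-fold blow-up} of a topology, each mapper node is replaced by $m$ mapper nodes. Each reducer node of degree $j$ is replaced by $m^j$ reducer nodes, one for each way of choosing a replacement for each of its mapper nodes. The standard map phase is applied to the enlarged set of mapper nodes.

\begin{cor}[Blow-ups]\label{cor:blow}
Fix $\alpha$. Formula \eqref{eq:main} holds for the $m$-fold blow-up of any topology, uniformly in that topology, as $m\mu(1-\mu)\to\infty$. If the original topology is fixed, it suffices that $r\to\infty$ and $\Lambda-r\to\infty$. If $\alpha=2$, the same holds for $L^*$.
\end{cor}

\begin{example}\label{ex:bip}
Split the mapper nodes into two halves and keep the reducer nodes of the CT of degree two that have one mapper node in each half. Corollary \ref{cor:ct} gives $KL^*=(1+o(1))\theta^2$. Any $n$ mapper nodes contain at most $\lfloor n^2/4\rfloor$ access sets, and at most a fraction $(1-\mu)^n$ of the sets $T$ avoid them. So for every numbering, the right side of \eqref{eq:acyclic} is at most
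\begin{equation}
\sum_{n\ge2}\Bigl\lfloor\frac n2\Bigr\rfloor(1-\mu)^n=\frac{\theta^2}{2-\mu}.
\end{equation}
The right side of \eqref{eq:count} is asymptotic to $(1-\mu)^2/(1-(1-\mu)^2)$. Table \ref{tab:cmp} compares the values.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Counting bound \eqref{eq:count} & Acyclic bound \eqref{eq:acyclic} & Optimum (Corollary \ref{cor:ct})\\ \hline
$4.3$ & at most $42.7$ & $81$\\ \hline
\end{tabular}
\caption{Limiting traffic in Example \ref{ex:bip} for $\mu_0=0.1$.}\label{tab:cmp}
\end{table}

\begin{example}
Take the first topology of Example \ref{ex:three} with $\mu\to1/2$. Truncating the MRA of the GC-MRG leaves $(\theta+\theta^2-o(1))F$ integers, which corresponds to traffic at least $2-o(1)$. By Theorem \ref{thm:main}, the optimal traffic tends to $1$.
\end{example}

\begin{remark}
The exponent in Corollary \ref{cor:ct} cannot be lowered to $\alpha-1$. Keep the $\binom{\Lambda-1}{\alpha-1}$ reducer nodes connected to mapper node $1$. Only batches with $1\notin T$ need shuffling, and on these the system is the CT of degree $\alpha-1$. Its traffic is at most $(1+o(1))(1-\mu)\theta^{\alpha-1}=(1+o(1))\mu\theta^\alpha$.
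\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:low} does not use which node sends a broadcast. The results therefore also hold for the multi-access caching problem of \cite{Yang}, with the placement of \cite{MAN} and at least $K$ files. The worst-case delivery load takes the place of $KL$.
\end{remark}

\section{Nonlinear Shuffling Schemes}\label{sec:nonlin}
We now show that the restriction to linear schemes in Theorem \ref{thm:main} is necessary in general. Theorem \ref{thm:non} is proved in Appendix \ref{app:non}.

\begin{thm}\label{thm:non}
\begin{enumerate}
\item[(a)] For every $\mu_0\in(0,2/3)$ and every integer $\nu\ge1$, there is a dense sequence with $\mu\to\mu_0$ and $\alpha=5^\nu+2\nu-1$ for which
\begin{equation}
\liminf\frac{\Ll}{L^*}>1.0019^{\,\nu}.
\end{equation}
In particular, linear schemes are asymptotically suboptimal for some dense sequence with $\alpha=6$.
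\item[(b)] For every $\Gamma>1$ there are $\alpha$, $\mu_0\in(0,1)$ and a sequence of subfamilies of the CT of degree $\alpha$, with $\Lambda\to\infty$ and $\mu\to\mu_0$, for which $\liminf\Ll/L^*>\Gamma$.
\end{enumerate}
\end{thm}

The topologies in (a) are towers with several degrees. Those in (b) have a single degree but are not dense. Both come from index coding problems of the following form.

\begin{defn}[Pattern]
A \emph{pattern} of dimension $d\ge1$ with $h$ levels is a finite set of messages. Message $p$ has a level $\lev(p)\in[0,h)$ and two labels $\mathbf u_p,\mathbf t_p\in[3]^d$ that differ in every coordinate. Every level occurs. Receiver $p$ wants message $p$. It knows message $q$ if $\lev(q)<\lev(p)$, or if $\mathbf u_p$ and $\mathbf t_q$ agree in some coordinate.

A \emph{code} maps messages of $b_p\ge1$ bits to one broadcast of $\ell$ bits, from which every receiver decodes without error. Its \emph{efficiency} is $2^{-d}\sum_pb_p/\ell$.
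\end{defn}

Lemma \ref{lem:embed} below shows that efficiency one corresponds to the traffic $\omega$. Lemma \ref{lem:gadget} exceeds this value, and Lemma \ref{lem:prod} amplifies the excess. Lemmas \ref{lem:gadget} and \ref{lem:prod} are proved in Appendix \ref{app:gadget}, and Lemma \ref{lem:embed} in Appendix \ref{app:embed}.

\begin{lem}\label{lem:gadget}
The first four columns of Table \ref{tab:pat} define a pattern of dimension $2$ with $5$ levels. It has a code of efficiency greater than $1.0019$.
\end{lem}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c||c|c|l|}
\hline
$p$ & $\lev(p)$ & $\mathbf u_p$ & $\mathbf t_p$ & Other unknown messages & Port & Rate $R_p$\\ \hline\hline
1 & 4 & $(2,1)$ & $(1,3)$ & none & 1 & $I(x_1;y\mid x_2,x_3,x_4,x_5)=1$\\
2 & 4 & $(1,1)$ & $(2,3)$ & none & 2 & $I(x_2;y\mid x_1,x_3,x_4,x_5)=1$\\
3 & 3 & $(1,3)$ & $(3,1)$ & 4 & 3 & $I(x_3;y\mid x_1,x_2,x_5)=1$\\
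4 & 3 & $(1,3)$ & $(3,2)$ & 3 & 4 & $I(x_4;y\mid x_1,x_2,x_5)=1$\\
5 & 2 & $(3,3)$ & $(1,1)$ & 6 & 1 & $I(x_1;y\mid x_2,x_3,x_4,x_5)=1$\\
6 & 2 & $(3,3)$ & $(2,1)$ & 5 & 2 & $I(x_2;y\mid x_3,x_4,x_5)=7/8$\\
7 & 1 & $(3,2)$ & $(1,1)$ & 1, 2, 5, 6 & 3 & $I(x_3;y\mid x_4,x_5)=\gamma$\\
8 & 1 & $(3,1)$ & $(1,2)$ & 1, 2 & 4 & $I(x_4;y\mid x_3,x_5)=\gamma$\\
9 & 0 & $(2,2)$ & $(1,1)$ & 1, 3, 5, 7 & 5 & $I(x_5;y\mid x_2,x_4)=17/8$\\
10 & 0 & $(1,2)$ & $(2,1)$ & 2, 3, 6 & 5 & $I(x_5;y\mid x_1,x_4)=17/8$\\
11 & 0 & $(2,1)$ & $(1,2)$ & 1, 4, 8 & 5 & $I(x_5;y\mid x_2,x_3)=17/8$\\
12 & 0 & $(1,1)$ & $(2,2)$ & 2, 4 & 5 & $I(x_5;y\mid x_1,x_3)=17/8$\\ \hline
\end{tabular}
\caption{A pattern with twelve messages. The last two columns are used in Appendix \ref{app:gadget}, and $\gamma=\frac98-\frac3{16}\log3$.}\label{tab:pat}
\end{table}

\begin{lem}\label{lem:prod}
Suppose that two patterns, of dimensions $d,d'$ and with $h,h'$ levels, have codes of efficiencies $E,E'$. Then some pattern of dimension $d+d'$ with $hh'$ levels has a code of efficiency $EE'$.
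\end{lem}

\begin{lem}\label{lem:embed}
Fix a pattern of dimension $d$ with $h$ levels and a code for it. Put $\alpha_0=d+h-1$ and
\begin{equation}
\rho_j=\frac1\ell\sum_{p:\ \lev(p)=j-d}b_p,\qquad d\le j\le\alpha_0 .
\end{equation}
Let the reducer nodes be exactly those of a tower $A_1,\dots,A_{\alpha_0}$ of width $m$ and fixed profile $(0,\dots,0,K_d,\dots,K_{\alpha_0})$. They may have additional connections to a fixed, possibly empty, set $Z$ of further mapper nodes, so that $\Lambda=\alpha_0m+|Z|$. If $m\to\infty$ and $\mu\to\mu_0\in(0,2/3)$, then
\begin{equation}
\limsup KL^*\le2^d\max_{d\le j\le\alpha_0}\frac{K_j\theta_0^j}{\rho_j},\qquad\text{where }\theta_0=\frac{1-\mu_0}{\mu_0}.
\end{equation}
\end{lem}

\section{Conclusion}
Under the standard map phase, the optimal linear traffic of a dense topology is asymptotically the weight of its heaviest chain of access sets. For degrees at most two no scheme does better. For large degrees, nonlinear schemes can do better by any constant factor. We have not decided whether nonlinear schemes help for dense topologies with $3\le\alpha\le5$, or for dense subfamilies of the CT with $\alpha\ge3$. General sparse topologies, bounded $r$, and map phases adapted to the topology also lie outside our characterization.

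\appendices
\section{Proof of Theorem \ref{thm:up}}\label{app:up}
Put $\beta=r/(r-\alpha)$ and $\theta_j=(\Lambda-r)_j/(r)_j$. Then $\theta_j\le(\beta\theta)^j$ for $j\in[\alpha]$. Choose a finite field of characteristic two with distinct elements $\xi_a$, $a\in[\Lambda]$.

\subsection{Shuffle Phase}
A \emph{block} consists of an $r$-set $C\subseteq[\Lambda]$ and a sequence $e_1,\dots,e_\alpha$ of distinct mapper nodes outside $C$. There are $F(\Lambda-r)_\alpha$ blocks. A block serves each reducer node $k$ with $U_k\subseteq C$, for the batch indexed by
\begin{equation}
T_k=(C\setminus U_k)\cup\{e_1,\dots,e_{|U_k|}\}.
\end{equation}

Let $|U_k|=j$ and $T\cap U_k=\emptyset$. To obtain a block that serves $k$ with $T_k=T$, we choose $e_1,\dots,e_j$ in $T$, which determines $C$, and then choose the other $e_i$ outside $T\cup U_k$. So there are $(r)_j(\Lambda-r-j)_{\alpha-j}$ such blocks. Divide $W_{k,T}$ equally among them. Each packet has length
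\begin{equation}\label{eq:packet}
\frac{\theta_j\tau}{(\Lambda-r)_\alpha}.
\end{equation}
For a suitable $t$, every packet splits into a whole number of \emph{pieces} of $r-\alpha$ field elements. We regard a piece as a polynomial of degree less than $r-\alpha$.

Fix a block. We order its pieces partially. One piece lies below another if its access set is a proper subset of that of the other, and pieces with the same access set are put in an arbitrary linear order. As in Mirsky's theorem \cite{Mirsky}, the \emph{height} of a piece is the size of a longest chain ending at it. Pieces of equal height form a class, and within a class no access set contains another. The number of classes is the size of a longest chain. By \eqref{eq:packet}, the pieces of any chain have total length at most $\beta^\alpha\omega\tau/(\Lambda-r)_\alpha$.

For a class whose pieces $w_k(z)$ belong to the reducer nodes $k\in\mathcal K$, let
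\begin{equation}
X(z)=\sum_{k\in\mathcal K}w_k(z)\prod_{a\in U_k}(z-\xi_a).
\end{equation}
For each $c\in C$, one reducer node connected to $c$ broadcasts $X(\xi_c)$. It can compute this value, because the terms with $c\in U_k$ vanish and the other terms have $c\in T_k$. Polynomials are used in a similar way in gradient coding \cite{YA}.

\subsection{Reduce Phase}
Since $\deg X<r$, the $r$ broadcast values determine $X(z)$. For distinct $k,k'\in\mathcal K$, the set $U_k\setminus U_{k'}$ is nonempty and lies in $T_{k'}$. Hence reducer node $k$ knows $w_{k'}$. It subtracts all other terms from $X(z)$ and obtains $w_k$ by division.

Each class costs $r$ field elements, which is $\beta$ times the length of a piece. Each block therefore costs at most $\beta^{\alpha+1}\omega\tau/(\Lambda-r)_\alpha$. Summing over the blocks and dividing by $F\tau$ gives $KL\le\beta^{\alpha+1}\omega$. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
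Let $0\le s\le m$ be an integer, and let $\T$ be any family of $r$-sets $T$ with $|T\cap A_i|\le s$ for all $i$. We prove that
\begin{equation}\label{eq:key}
KL\ge\frac{|\T|}{F}\sum_{j\in[\alpha]}K_j\Bigl(\frac{m-s}{s+1}\Bigr)^j
\end{equation}
for every linear scheme, and for every scheme if $\alpha=2$. We then choose $s$ and $\T$.

A \emph{request} is a pair $p=(k,T)$, where $k$ is a reducer node of the tower, $T\in\T$ and $T\cap U_k=\emptyset$. Write $U_p=U_k$, $T_p=T$ and $W_p=W_{k,T}$. The number $n_j$ of requests of degree $j$ satisfies
\begin{equation}\label{eq:nj}
n_j\ge K_j(m-s)^j|\T|.
\end{equation}
Set all symbols that are not requests to zero. Let $X$ be the concatenation of all broadcasts. Its length is $\ell=KLF\tau$.

\subsection{Linear Schemes}
Consider any finite set of indices $p$, each with disjoint sets $U_p,T_p\subseteq[\Lambda]$. A \emph{solution of length $\ell$} consists of $\ell\times\tau$ matrices $G_p$ and $\tau\times\ell$ matrices $D_p$ with
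\begin{equation}\label{eq:sol}
D_pG_p=I,\qquad D_pG_q=0\quad\text{whenever }q\ne p\text{ and }U_p\cap T_q=\emptyset .
\end{equation}

A linear scheme gives a solution for the requests. Indeed, write $X=\sum_qG_qW_q$. If $X$ and all requests known to the reducer node of $p$ are zero, then correct decoding forces $W_p=0$. So $G_p$ is injective, and its column space meets the span of the $G_q$ in \eqref{eq:sol} only in zero. Hence $D_p$ exists. The equations \eqref{eq:sol} remain true over an extension field, so we may fix distinct field elements $\xi_a$, $a\in[\Lambda]$.

We use two operations on solutions.

\emph{Removing one connection.} Suppose that $|U_p\cap A|=1$ and $|T_p\cap A|\le s$ for all $p$. We claim that a solution of length $\ell$ gives a solution of length $(s+1)\ell$ after every $U_p$ is replaced by $U_p\setminus A$. Let
\begin{equation}
P_q(z)=\prod_{a\in T_q\cap A}(z-\xi_a),
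\end{equation}
and let $\mathbf c_q$ be the column of its coefficients of $1,z,\dots,z^s$. If $U_p\cap A=\{a\}$, then $a\notin T_p$, so $P_p(\xi_a)\ne0$. Define
\begin{equation}
G_q'=\mathbf c_q\otimes G_q,\qquad D_p'=\frac{(1,\xi_a,\dots,\xi_a^s)}{P_p(\xi_a)}\otimes D_p .
\end{equation}
Then
\begin{equation}
D_p'G_q'=\frac{P_q(\xi_a)}{P_p(\xi_a)}\,D_pG_q .
\end{equation}
This equals $I$ for $q=p$. Now let $q\neq p$ and $(U_p\setminus A)\cap T_q=\emptyset$. If $a\in T_q$, then $P_q(\xi_a)=0$. If $a\notin T_q$, then $D_pG_q=0$. This proves the claim.

\emph{Removing a request without connections.} Suppose that $U_p=\emptyset$. The columns of all other $G_q$ lie in $\ker D_p$, which has dimension $\ell-\tau$. Restricting to this subspace gives a solution of length $\ell-\tau$ for the remaining requests.

For $j=1,\dots,\alpha$ in turn, apply the first operation with $A=A_j$, and then use the second to remove the $n_j$ requests of original degree $j$. At the start of step $j$, only requests of original degree at least $j$ remain, and each has exactly one connection in $A_j$. The lengths satisfy $\ell_0=\ell$ and $\ell_j=(s+1)\ell_{j-1}-n_j\tau$. Since $\ell_\alpha\ge0$,
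\begin{equation}
\ell\ge\tau\sum_{j\in[\alpha]}\frac{n_j}{(s+1)^j}.
\end{equation}
Together with \eqref{eq:nj}, this proves \eqref{eq:key}.

The argument is unchanged if the reducer nodes of the tower have additional connections to mapper nodes that lie in no member of $\T$, because such connections do not affect \eqref{eq:sol}. We use this in Appendix \ref{app:non}.

\subsection{Arbitrary Schemes for $\alpha=2$}
Let $a_p$ be the element of $U_p\cap A_1$. If $p$ has degree two, let $a'_p$ be the element of $U_p\cap A_2$. Choose a linear order on $A_2$. Keep all requests of degree one, and keep a request $p$ of degree two if $a'_p$ precedes every element of $T_p\cap A_2$. For a uniformly random order, this happens with probability at least $1/(s+1)$. So for some order, the number $n$ of kept requests satisfies
\begin{equation}\label{eq:kept}
n\ge n_1+\frac{n_2}{s+1}.
\end{equation}

Set the other requests to zero, and let the kept ones be independent and uniform. Number them $W_1,\dots,W_n$, starting with those of degree one and continuing in increasing order of $a'_p$. If $a_p'\in T_q$, then either $q$ has degree one or $a'_q$ precedes $a'_p$. In both cases $q<p$. For $a\in A_1$, let $Y_a=(W_q:a\in T_q)$. It follows that
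\begin{equation}\label{eq:dec}
H(W_p\mid X,W_{<p},Y_{a_p})=0 .
\end{equation}

Put $\iota_p=I(W_p;X\mid W_{<p})$, so that $\sum_p\iota_p=H(X)$. If $a\notin T_p$, then independence gives
\begin{equation}
I(W_p;X\mid W_{<p},Y_a)=I(W_p;X,W_{<p},Y_a)\ge I(W_p;X,W_{<p})=\iota_p .
\end{equation}
If $a=a_p$, the left side equals $\tau$ by \eqref{eq:dec}. The chain rule now yields, for every $a\in A_1$,
\begin{equation}
\sum_p\iota_p=H(X)\ge H(X\mid Y_a)\ge\sum_{p:\,a\notin T_p}\iota_p+\sum_{p:\,a_p=a}(\tau-\iota_p).
\end{equation}
Thus $\sum_{p:\,a_p=a}(\tau-\iota_p)\le\sum_{p:\,a\in T_p}\iota_p$. Summing over $a\in A_1$ gives $n\tau-H(X)\le sH(X)$. Hence $\ell\ge H(X)\ge n\tau/(s+1)$. With \eqref{eq:kept} and \eqref{eq:nj}, this proves \eqref{eq:key}.

\subsection{Choice of $s$}
Put $\varepsilon=v^{-1/3}$. We may assume $4\alpha\varepsilon<1$, since the theorem is trivial otherwise. Take $s=\lfloor m\mu+v^{2/3}\rfloor$, and let $\T$ consist of all $r$-sets that meet every $A_i$ in at most $s$ elements. For a uniformly random $T$, the size $|T\cap A_i|$ is hypergeometric with mean $m\mu$ and variance at most $v$. Chebyshev's inequality gives $|\T|/F\ge1-\alpha\varepsilon$. Since $1\le v\le\min(m\mu,m(1-\mu))$,
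\begin{equation}
\frac{m-s}{s+1}\ge\frac{m(1-\mu)(1-\varepsilon)}{m\mu(1+2\varepsilon)}\ge(1-3\varepsilon)\theta .
\end{equation}
Finally, $(1-\alpha\varepsilon)(1-3\varepsilon)^\alpha\ge1-4\alpha\varepsilon$, so \eqref{eq:key} gives the theorem. \qed

\section{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{app:main}
We use the following theorem of Erd\H{o}s \cite{Erdos}. For all $\alpha\ge2$ and $m\ge1$ there is $\delta>0$ such that, for all large $n$, every $\alpha$-uniform hypergraph with $n$ vertices and at least $n^{\alpha-\delta}$ edges contains a complete $\alpha$-partite hypergraph with classes of size $m$.

The upper bound in Theorem \ref{thm:main} follows from Theorem \ref{thm:up}. For the lower bound, note that there are boundedly many profiles. So $\Lambda^{\alpha-o(1)}$ flags share one profile $(K_1,\dots,K_\alpha)$ of weight $(1-o(1))\omega$. Represent each of these flags by the edge $\{(1,a_1),\dots,(\alpha,a_\alpha)\}$ on the vertex set $[\alpha]\times[\Lambda]$.

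Fix $m$. For large $\Lambda$, this hypergraph contains a complete $\alpha$-partite hypergraph with classes of size $m$. Two vertices of one class complete the same $\alpha-1$ vertices to an edge, so they have the same first coordinate. The classes therefore have the form $\{i\}\times A_i$. The sets $A_i$ are disjoint because the entries of a flag are distinct. They carry a tower of width $m$ and profile $(K_1,\dots,K_\alpha)$. By Theorem \ref{thm:low},
\begin{equation}
\liminf\frac{K\Ll}{\omega}\ge1-4\alpha\bigl(m\mu_0(1-\mu_0)\bigr)^{-1/3},
\end{equation}
and the same holds for $L^*$ if $\alpha=2$. Letting $m\to\infty$ proves the theorem.

In Corollary \ref{cor:ct}, exactly $\alpha!\,K$ flags have weight $\theta^\alpha$ and the others have weight zero. So the sequence is dense with $\omega=\theta^\alpha$.

In Corollary \ref{cor:blow}, a chain of access sets in the blow-up projects to a chain of the same weight in the original topology, both weights being taken at the same $\theta$. Conversely, a flag of the original topology gives a tower of width $m$ with the same profile. So the blow-up contains a tower with $\sum_jK_j\theta^j=\omega$. Since $\min(r,\Lambda-r)\ge v\to\infty$, Theorems \ref{thm:up} and \ref{thm:low} give the claim. If the original topology has $\Lambda_0$ mapper nodes, then $v\ge\min(r,\Lambda-r)/(2\Lambda_0)$, which gives the statement for a fixed topology. \qed

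\section{Codes for Patterns}\label{app:gadget}
\subsection{Proof of Lemma \ref{lem:gadget}}
In each row of Table \ref{tab:pat}, the two labels differ in both coordinates. The fifth column lists the messages $q\ne p$ for which $\lev(q)\ge\lev(p)$ and $\mathbf t_q$ differs from $\mathbf u_p$ in both coordinates. These are exactly the other messages that receiver $p$ does not know.

\emph{A nonlinear map.} Let
\begin{equation}
\Omega=\{0000,\ 0101,\ 1001,\ 1111\}\subset\F_2^4 .
\end{equation}
The uniform distribution on $\Omega$ is the four-point violation of Ingleton's inequality known from \cite{MS}. Define $\sigma:\F_2^4\to\F_2^4$ by $\sigma(x)=0000$ for $x\in\Omega$ and $\sigma(x)=x$ otherwise. Consider five \emph{ports}, with inputs $x_1,\dots,x_4\in\F_2$ and $x_5\in\F_2^4$, and the output
\begin{equation}\label{eq:y}
y=\sigma(x_1,x_2,x_3,x_4)\oplus x_5 .
\end{equation}

We verify the last column of the table for independent uniform inputs. With probability $3/4$, the value of $\sigma$ reveals its argument. With probability $1/4$, it reveals only that the argument is uniform on $\Omega$. Writing $H_\Omega$ for entropy under that distribution, we have for $J,J'\subseteq[4]$
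\begin{equation}\label{eq:quarter}
H(x_J\mid\sigma,x_{J'})=\tfrac14H_\Omega(x_J\mid x_{J'}).
\end{equation}
\begin{itemize}
\item A word of $\Omega$ is determined by any three coordinates, and also by $(x_1,x_2)$. This gives rows 1 to 5.
\item On each of the five other pairs of coordinates, exactly two words of $\Omega$ agree. For the pair $(x_3,x_4)$ these two words differ in $x_2$, so $H_\Omega(x_2\mid x_3,x_4)=1/2$. This gives row 6.
\item We have $H_\Omega(x_3\mid x_4)=H_\Omega(x_4\mid x_3)=\frac34(\log3-\frac23)$. This gives rows 7 and 8.
\item For each pair $J'$ in rows 9 to 12, \eqref{eq:quarter} gives $H(\sigma\mid x_{J'})=2-\frac14\cdot\frac12=\frac{15}8$. Hence $I(x_5;y\mid x_{J'})=4-\frac{15}8=\frac{17}8$.
\end{itemize}
The rates add up to
\begin{equation}\label{eq:sum}
\sum_pR_p=5+\frac78+2\gamma+\frac{17}2=16+\frac18\log\frac{32}{27}>16\cdot1.0019 .
\end{equation}

\emph{A code with small error.} Fix a small $\varepsilon>0$, and let message $p$ have $b_p=\lfloor n(R_p-\varepsilon)\rfloor$ bits. Assign to each value of each message an independent uniform codeword of length $n$ over the alphabet of its port. The input sequence of a port is the sum of the codewords of its messages. The encoder applies \eqref{eq:y} in each position and broadcasts the resulting $4n$ bits.

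Let $p\ne5$. By the fifth column, receiver $p$ knows all other messages on its own port. It also knows all messages on the ports that appear in the conditioning of $R_p$. For each candidate value of its message, it forms the input sequence of its own port. It selects the unique candidate for which this sequence, the known port sequences and the output are jointly typical.

Averaged over the codewords, the true port sequences are independent and uniform. The sequence formed from a wrong candidate is uniform and independent of the true ones. Since $b_p/n\le R_p-\varepsilon$, the standard random coding argument \cite[Ch.~7]{CT} shows that the error probability tends to zero as $n\to\infty$.

Receiver 5 knows the same messages as receiver 6. It first decodes message 6, after which it knows ports 2 to 5, and then decodes its own message in the same way.

\emph{Removing the error.} We use a covering argument as in \cite{LE}. Let $b=\sum_pb_p$. For large $n$ there is a choice of codewords for which the set $\mathcal G\subseteq\F_2^b$ of message tuples that all receivers decode correctly has density at least $1/2$. A given tuple is missed by $b+1$ independent random translates of $\mathcal G$ with probability at most $2^{-b-1}$. So some $b+1$ translates cover $\F_2^b$.

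The encoder shifts the message tuple into $\mathcal G$, encodes it, and appends the index of the shift. Each receiver shifts the messages it knows, decodes, and shifts back. This code makes no error and has length $\ell=4n+O(\log n)$. As $n\to\infty$ and $\varepsilon\to0$, its efficiency tends to $\sum_pR_p/16$. By \eqref{eq:sum}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:prod}}
We use the lexicographic composition of \cite{BKL}. The messages are the pairs $(p,p')$. Their labels are the concatenated labels, and $\lev(p,p')=h'\lev(p)+\lev(p')$. If receiver $p$ knows $q$, then receiver $(p,p')$ knows $(q,q')$ for every $q'$. If receiver $p'$ knows $q'$, then receiver $(p,p')$ knows $(p,q')$.

Give message $(p,p')$ the length $b_pb'_{p'}$. For each $p$, apply the second code $b_p$ times to the messages $(p,\cdot)$, which gives a string $Y_p$ of $b_p\ell'$ bits. Then apply the first code $\ell'$ times to the strings $Y_p$, and broadcast the resulting $\ell\ell'$ bits. Receiver $(p,p')$ can compute $Y_q$ for every $q$ that receiver $p$ knows. It therefore decodes $Y_p$, and from $Y_p$ it decodes its own message. The efficiency is $EE'$. \qed

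\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}
The \emph{type} of $T$ consists of the set $T\cap Z$ and the numbers $r_i=|T\cap A_i|$. Fix $\varepsilon>0$ with $\varepsilon<\min(\mu_0,2/3-\mu_0)$. Call a type \emph{typical} if $|r_i-\mu_0m|\le\varepsilon m$ for all $i$. By Hoeffding's inequality for sampling without replacement, only a fraction exponentially small in $m$ of the batches is not typical. Their symbols are sent uncoded. Since $K=O(m^{\alpha_0})$, this adds $o(1)$ to the traffic. We treat each typical type separately. Fix one, and let $F'$ be its number of batches.

\subsection{Shuffle Phase}
Put $c_i=\lfloor r_i/2\rfloor$ for $i\le d$, and $c_i=r_i$ for $i>d$. A \emph{block} consists of the following choices.
\begin{itemize}
\item For each $i\le d$: disjoint subsets $C_{i,1},C_{i,2},C_{i,3},E_i$ of $A_i$. The first three have size $c_i$, and $|E_i|=r_i-2c_i+1\in\{1,2\}$.
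\item For each $i>d$: a subset $C_i\subset A_i$ of size $c_i$, and a mapper node $e_i\in A_i\setminus C_i$.
\end{itemize}
Blocks exist for large $m$, because $\mu_0+\varepsilon<2/3$.

Fix a block and a message $p$ of the pattern, and put $j=d+\lev(p)$. A tuple $\mathbf a=(a_1,\dots,a_j)$ \emph{belongs to} $p$ if $a_i\in C_{i,\mathbf u_p(i)}$ for $i\le d$ and $a_i\in C_i$ for $d<i\le j$. For such a tuple, let $T(p,\mathbf a)$ be the set of the given type with
\begin{equation}\label{eq:T}
T(p,\mathbf a)\cap A_i=
\begin{cases}
(C_{i,\mathbf u_p(i)}\cup C_{i,\mathbf t_p(i)}\cup E_i)\setminus\{a_i\}, & i\le d,\\
(C_i\cup\{e_i\})\setminus\{a_i\}, & d<i\le j,\\
C_i, & i>j .
\end{cases}
\end{equation}
Each set on the right has size $r_i$, and $T(p,\mathbf a)$ is disjoint from $\{a_1,\dots,a_j\}$.

We treat the $K_j$ reducer nodes of the tuple $\mathbf a$ as one node that wants $K_j\tau$ bits from each batch disjoint from $\mathbf a$, and we ignore their connections to $Z$. Let $M$ be an integer chosen below. For every $\mathbf a$ belonging to $p$, take $Mb_p$ bits, not used before, of the data that $\mathbf a$ wants from the batch $T(p,\mathbf a)$. Pad with zeros if too few bits remain. Let $Y_p$ be the XOR of these packets over all such $\mathbf a$.

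Every set \eqref{eq:T} contains $E_1$. So a reducer node connected to a mapper node in $E_1$ can compute all $Y_p$. It applies the code of the pattern $M$ times and broadcasts $M\ell$ bits.

\subsection{Reduce Phase}
Let $\mathbf a=(a_1,\dots,a_j)$ belong to $p$. Suppose that receiver $p$ knows message $q$ in the pattern. There are two cases.
\begin{itemize}
\item If $\mathbf u_p(i)=\mathbf t_q(i)$, then every set $T(q,\cdot)$ contains $C_{i,\mathbf t_q(i)}$, and hence $a_i$.
\item If $\lev(q)<\lev(p)$, then every set $T(q,\cdot)$ contains $C_j$, and hence $a_j$.
\end{itemize}
In both cases the node $\mathbf a$ can compute $Y_q$. It therefore decodes $Y_p$. Any other tuple $\mathbf a'$ belonging to $p$ has $a_i'\ne a_i$ for some $i$, and then $a_i\in T(p,\mathbf a')$. So $\mathbf a$ knows all other packets in $Y_p$ and recovers its own.

It remains to choose $M$. Let $N_b$ be the number of blocks. For degree $j$, there are $F'\prod_{i\le j}(m-r_i)$ pairs $(\mathbf a,T)$ with $T$ of the given type and disjoint from $\mathbf a$. The blocks allot $N_bM\ell\rho_j\prod_{i\le j}c_i$ bits to these pairs in total. Permutations within the sets $A_i$ permute the blocks and act transitively on the pairs, so all pairs receive equal shares. All demands are therefore met if
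\begin{equation}\label{eq:M}
N_bM\ell\ge F'\tau\max_{d\le j\le\alpha_0}\frac{K_j}{\rho_j}\prod_{i\le j}\frac{m-r_i}{c_i}.
\end{equation}

Take the least such $M$. The left side of \eqref{eq:M} is the number of bits sent for this type, and for fixed $m$ the rounding is negligible as $t\to\infty$. As $m\to\infty$ and then $\varepsilon\to0$, the product in \eqref{eq:M} tends to $2^d\theta_0^j$, uniformly over typical types. Summing over the types and dividing by $F\tau$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm:non}}\label{app:non}
By Lemmas \ref{lem:gadget} and \ref{lem:prod}, for every $\nu\ge1$ there is a pattern of dimension $d=2\nu$ with $5^\nu$ levels that has a code of efficiency $E>1.0019^\nu$. Define $\alpha_0=5^\nu+2\nu-1$ and $\rho_j$ as in Lemma \ref{lem:embed}, so that $\sum_j\rho_j=2^dE$. For $\lambda>0$, put
\begin{equation}
K_j=\lceil\lambda\rho_j\theta_0^{-j}\rceil\quad(d\le j\le\alpha_0),\qquad\lambda_0=\max_{d\le j\le\alpha_0}\theta_0^j/\rho_j .
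\end{equation}
For the topologies of Lemma \ref{lem:embed} with this profile, we obtain
\begin{equation}\label{eq:two}
\sum_jK_j\theta_0^j\ge2^dE\lambda,\qquad\limsup KL^*\le2^d(\lambda+\lambda_0).
\end{equation}

(a) Take $Z=\emptyset$ and $\alpha=\alpha_0$. No flag has weight above $\sum_jK_j\theta^j$, and the $(\Lambda/\alpha)^\alpha$ flags in $A_1\times\dots\times A_\alpha$ attain this weight. So the sequence is dense. Theorem \ref{thm:main} and \eqref{eq:two} give
\begin{equation}
\liminf\frac{\Ll}{L^*}\ge\frac{E\lambda}{\lambda+\lambda_0},
\end{equation}
which exceeds $1.0019^\nu$ when $\lambda$ is large.

(b) Fix $\nu$ with $E>4\Gamma$. Let $\mu_0\le1/2$ and $\lambda=\lambda_0$. Then $K_j=O(\mu_0^{-\alpha_0})$, with a constant that depends only on the code. Let $\alpha$ be the least integer with $2^{\alpha-\alpha_0}\ge\max_jK_j$. Since $\alpha=O(\log(1/\mu_0))$, we can fix $\mu_0$ so small that $(1-\mu_0)^{2\alpha}\ge1/2$.

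Take a set $Z$ of $2\alpha$ further mapper nodes. It has $\binom{2\alpha}{\alpha-j}\ge2^{\alpha-j}\ge K_j$ subsets of size $\alpha-j$. For each $j$, fix $K_j$ of these subsets. For every tuple $(a_1,\dots,a_j)$ of the tower, connect each of its $K_j$ reducer nodes also to a different one of these subsets. Discard any unused nodes of $Z$. All access sets are now distinct and have size $\alpha$, so the topology is a subfamily of the CT.

By \eqref{eq:two}, $\limsup KL^*\le2^{d+1}\lambda$. For linear schemes, apply \eqref{eq:key} to the tower $A_1,\dots,A_{\alpha_0}$, with $s$ as in Appendix \ref{app:low} and with $\T$ restricted to sets that avoid $Z$. Then $|\T|/F\to(1-\mu_0)^{|Z|}\ge1/2$. Hence
\begin{equation}
\liminf K\Ll\ge\frac12\sum_jK_j\theta_0^j\ge2^{d-1}E\lambda .
\end{equation}
The ratio of the two bounds is $E/4>\Gamma$. \qed

\end{document}
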